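# Convergence of explicit iterative algorithms with products of unbounded length for a class of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang and He proved strong convergence of an explicit algorithm for Lipschitzian, strongly monotone variational inequalities over the common fixed points of $N$ nonexpansive mappings on a Hilbert space. Their step sizes $\lambda_n$ tend to zero and are not summable. Each iteration applies each mapping once, with a relaxation parameter in a fixed compact subset of $(0,1)$. We keep these parameter conditions and extend the theorem to products of unbounded length. For $N\le2$, each mapping may be repeated any number of times in each iteration. For $N\ge3$, this holds for all data if and only if the step sizes are *diffuse*, meaning that sparse sets of indices carry a negligible share of them. We also let each mapping be switched off, provided it is used in every interval $[n,n+D_n)$. For power step sizes and nondecreasing $D_n$, convergence for all data is equivalent to $\lambda_nD_n\to0$ when $N\le2$, and to $\sup_n\lambda_nD_n^2<\infty$ when $N\ge3$. The counterexamples also yield four closed convex cones for which a sequence of successive projections does not converge weakly.

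**Key–Words:** Variational inequalities, Hybrid steepest-descent method, Nonexpansive mappings, Common fixed points, Unrestricted products

## 1 Introduction

Let $T_1,\dots,T_N$ be nonexpansive self-mappings of a real Hilbert space $H$. Write $\Omega_i=Fix(T_i)$ and suppose that $\Omega=\bigcap_i\Omega_i\ne\emptyset$. Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $g:H\to H$ be $L$-Lipschitzian. Fix constants with
$$0<\mu<2\eta/\kappa^2,\qquad \gamma>0,\qquad \gamma L<\tau:=\mu(\eta-\mu\kappa^2/2).$$
We call these objects the *data*. Since $\mu F-\gamma g$ is Lipschitzian and strongly monotone, exactly one $x^*\in\Omega$ satisfies
$$\langle(\mu F-\gamma g)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega.\tag{1}$$

Yamada's hybrid steepest-descent method [1] solves such problems without projecting onto $\Omega$, and Tian [2] combined it with viscosity approximation. Zhou and Wang [3] used the relaxations $T_i^n=(1-\beta_n^i)I+\beta_n^iT_i$ under the condition $\beta^i_{n+1}-\beta^i_n\to0$. Yang and He [4] dispensed with that condition and studied the algorithm
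$$x_{n+1}=\lambda_n\gamma g(x_n)+(I-\lambda_n\mu F)T_N^n\cdots T_1^nx_n,\qquad\lambda_n\in(0,1).\tag{2}$$

**Theorem 1** ([4, Theorems 11–13]) *The sequence (2) converges strongly to $x^*$ for every $x_0$, provided that*

*(i) $\lambda_n\to0$;*

*(ii) $\sum_n\lambda_n=\infty$;*

*(iii) all $\beta_n^i$ lie in an interval $[\beta_*,\beta^*]\subset(0,1)$.*

Much more general operators are treated by Cegielski and Zalas [5], Aoyama and Kohsaka [6], Cegielski [7], and Gibali, Reich and Zalas [8]. For products of relaxations, this line of work covers products of bounded length in which each mapping recurs within a bounded number of iterations. It relies on the fact that a point hardly moves if its distance to $x^*$ hardly decreases. Long products lack this property. If $T$ is a plane rotation through a small angle, a suitable power of $(I+T)/2$ sends $x$ almost to $-x$.

In this paper we study
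$$x_{n+1}=\lambda_n\gamma g(x_n)+(I-\lambda_n\mu F)S_nx_n,\qquad\lambda_n\in(0,1),\tag{3}$$
where $S_n$ is any finite, possibly empty, product of *factors* $(1-\beta)I+\beta T_i$. Each factor has its own index $i$ and its own $\beta\in[\beta_*,\beta^*]$. Theorem 8 is a convergence theorem for (3) which contains Theorem 1. It is exact in two natural situations.

The first is the algorithm with inner iterations
$$x_{n+1}=\lambda_n\gamma g(x_n)+(I-\lambda_n\mu F)(T_N^n)^{k_n^N}\cdots(T_1^n)^{k_n^1}x_n,\tag{4}$$
where the integers $k_n^i\ge1$ are unrestricted. Assume (i)–(iii). For $N\le2$, algorithm (4) always converges to $x^*$. For $N\ge3$, it does so for all data and exponents if and only if $(\lambda_n)$ is diffuse (Theorem 10). Nonincreasing step sizes are diffuse.

The second is algorithm (2) itself, with $\beta_n^i=0$ permitted as long as each mapping is used in every interval $[n,n+D_n)$. For power step sizes and nondecreasing $D_n$, the exact condition is $\lambda_nD_n\to0$ if $N\le2$, and $\sup_n\lambda_nD_n^2<\infty$ if $N\ge3$ (Theorem 11).

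Both criteria concern convergence for all data and all permitted schedules. We do not characterize individual schedules, and our counterexamples for $N\ge3$ are infinite dimensional.

The proofs are connected with unrestricted products of projections. These converge weakly for finitely many subspaces (Amemiya and Ando [9]) and for three intersecting closed convex sets (Dye and Reich [10]). Borodin and Kopecká [11] record the case of more convex sets as open. Theorem 14 gives a counterexample with four sets.

Several ideas come from earlier work. The comparison of norms of successive weak limit points follows [10, 11]. The easy case (a) of Theorem 8 uses the Cauchy–Schwarz argument familiar from quasi-cyclic orders, as in Tseng [12]. Prescribing a mapping along a path and then extending it goes back to Genel and Lindenstrauss [13]. Following a curve by projecting onto a cone and a hyperplane is due to Hundal [14]. Those two examples, like that of Kopecká and Müller [15], concern failure of norm convergence. Here the weak limit points themselves must move.

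Section 2 contains the tools, including the geometric construction. Section 3 proves the main results, and Section 4 gives two extensions.

## 2 Preliminaries

We use the following notation.

- $\to$ and $\rightharpoonup$ stand for strong and weak convergence.
- All congruences $\equiv$ are modulo $3$.
- $C$ is a constant, independent of the running indices, whose value may change.

**Lemma 2** ([1], [4, Lemma 4]) *For $\lambda\in(0,1)$, the mapping $I-\lambda\mu F$ is $(1-\lambda\tau)$-Lipschitzian.*

**Lemma 3** (see [16]) *Let $T:H\to H$ be nonexpansive.*

*(a) If $f\in Fix(T)$, $\beta\in[0,1]$ and $y'=(1-\beta)y+\beta Ty$, then $\|y'-f\|^2\le\|y-f\|^2-\beta(1-\beta)\|y-Ty\|^2$.*

*(b) If $y_k\rightharpoonup y$ and $y_k-Ty_k\to0$, then $Ty=y$.*

*Moreover, by the Kirszbraun–Valentine theorem, every nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

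Let $(\Lambda_m)$ be positive, with $\Lambda_m\to0$ and $\sum\Lambda_m=\infty$. Put $\Lambda(E)=\sum_{m\in E}\Lambda_m$. A *window* is an interval $W$ of integers with $\Lambda(W)\le1$. Define
$$d(E)=\lim_{n\to\infty}\ \sup\{\Lambda(E\cap W):W\subset[n,\infty)\text{ is a window}\}.$$
This set function is monotone and subadditive, and it vanishes on finite sets. A set is *$h$-separated* if its distinct elements differ by at least $h$. We call $(\Lambda_m)$ **diffuse** if
$$\lim_{h\to\infty}\ \sup\{d(E):E\text{ is }h\text{-separated}\}=0.$$

**Lemma 4** *Such a sequence is diffuse if it is nonincreasing, or if $\sum|\Lambda_{m+1}-\Lambda_m|<\infty$, or if $\Lambda_{m+1}/\Lambda_m\to1$.*

**Proof:** Let $E$ be $h$-separated. For the elements $m$ of $E\cap W$ other than the largest, the intervals $[m,m+h)$ are disjoint subsets of $W$. Comparing $\Lambda_m$ with the mean over $[m,m+h)$ gives
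$$\Lambda(E\cap W)\le\frac1h+\sum_{m\in W}|\Lambda_{m+1}-\Lambda_m|+\max_{m\in W}\Lambda_m.$$
Each hypothesis therefore implies $d(E)\le1/h$. □

The sequence equal to $1/(j+2)$ at $m=j^2$ and to $2^{-m}$ elsewhere is not diffuse.

The next three lemmas are used only for the counterexamples.

**Lemma 5** *A separable Hilbert space contains a bounded sequence $w_0=0,w_1,w_2,\dots$ with the following properties.*

*(a) $\langle w_{j+1}-w_j,w_l\rangle\ge0$ whenever $l>j$ or $l\not\equiv j+2$.*

*(b) All $\langle w_j,w_l\rangle$ are nonnegative, and $\langle w_1,w_3\rangle>0$. For $j\ge1$, the set $Z_j=\{l:\langle w_j,w_l\rangle\ne0\}$ is finite and contains $j$.*

*(c) There are pairwise orthogonal vectors $w_l^*$, $l\ge1$, with $\langle w_l^*,w_j\rangle=\delta_{lj}$.*

**Proof:** Let $\psi_t\in L^2(\mathbb R)$ be the translate by $t$ of a symmetric tent function of norm one. Then $\langle\psi_t,\psi_{t'}\rangle=R(t-t')$, where $R$ is a rescaled cubic B-spline. It is even, nonnegative, compactly supported and nonincreasing on $[0,\infty)$. Take the tent so wide that $|R'(t)|\le\min\{1,|t|\}$ and $R\ge1/2$ on $[0,3]$.

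Divide the positive integers into *stages* $[n_s,n_{s+1})$, where
$$n_1=1,\quad M_s=16s^2n_s^2,\quad n_{s+1}=n_s+M_s,\quad h_s=\frac1{sM_s},\quad \varepsilon_s=\frac1{s^2M_s}.$$
Let $t_0=0$, and let $t_j-t_{j-1}=h_s$ for $j$ in stage $s$. These increments are nonincreasing, and $t_j\to\infty$.

For $1\le l\le j$, let $3a$ be the multiple of $3$ nearest to $j-l$, and set
$$G(j,l)=G(l,j)=R(t_{l+3a}-t_l),\qquad E_{jl}=G(j,l)-R(t_j-t_l).$$
Then
$$G(j+1,l)\ge G(j,l)\quad\text{if } l>j\text{ or }l\not\equiv j+2.\tag{5}$$
Indeed, if $l\le j$ and $l\not\equiv j+2$, then $j-l$ and $j+1-l$ have the same nearest multiple of $3$, so equality holds. If $l>j$, the nearest multiples $3a$ of $l-j$ and $3a'$ of $l-j-1$ satisfy $a'\le a$. Hence $t_{j+1+3a'}-t_{j+1}\le t_{j+3a}-t_j$, which gives (5).

If $j$ is in stage $s$ and $l\le j$, then $|E_{jl}|\le h_s$. If $l$ is also in stage $s$, both arguments of $R$ lie in $[0,1/s]$, so $|E_{jl}|\le h_s/s=\varepsilon_s$.

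Adjoin to $L^2(\mathbb R)$ orthonormal vectors $\zeta_{l,s}$, $1\le l<n_s$, and put $\alpha_s=(s^2n_s)^{-1/2}$. For $j$ in stage $s$, define
$$p_j=\psi_{t_j}+\sum_{s'>s}\alpha_{s'}\zeta_{j,s'}+\frac1{\alpha_s}\sum_{l<n_s}E_{jl}\zeta_{l,s}.$$
If $j$ and $l$ lie in different stages, then $\langle p_j,p_l\rangle=G(j,l)$ exactly. If both lie in stage $s$, then
$$|\langle p_j,p_l\rangle-G(j,l)|\le\varepsilon_s+\sum_{s'>s}\alpha_{s'}^2+\frac{n_sh_s^2}{\alpha_s^2}\le\varepsilon_s+2\varepsilon_s+\frac{\varepsilon_s}{16}\le4\varepsilon_s\le\frac14.$$
So $(p_j)$ is bounded, all $\langle p_j,p_l\rangle$ are nonnegative, and $\langle p_j,p_l\rangle\ge1/4$ when $|t_j-t_l|\le2$.

Put $w_j=\rho_jp_j$, where $\rho_1=1$ and $\rho_{j+1}=(1+32\varepsilon_s)\rho_j$ for $j$ in stage $s$. Since $\sum_sM_s\varepsilon_s<\infty$, the sequence is bounded. For $j,l\ge1$ as in (a),
$$\rho_j^{-1}\langle w_{j+1}-w_j,p_l\rangle=\langle p_{j+1}-p_j,p_l\rangle+32\varepsilon_s\langle p_{j+1},p_l\rangle.$$
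By (5), both terms are nonnegative unless $l$ shares a stage with $j$ or $j+1$. In that case the first is at least $-8\varepsilon_s$ and the second at least $8\varepsilon_s$. The cases $j=0$ and $l=0$ of (a) are immediate.

Part (b) follows from the bounds above and the compact support of $R$. For (c), fix $l$ and choose a later stage $s$ throughout which $E_{jl}=0$. Then take $w_l^*=\zeta_{l,s}/(\rho_l\alpha_s)$. □

We now close up initial pieces of this sequence. Adjoin new orthonormal vectors $e_1,e_2,\dots$ to the space of Lemma 5.

**Lemma 6** *There are uniformly bounded closed polygons $V_0^r,\dots,V_{q_r}^r=V_0^r$, $r\ge1$, with $q_r\equiv0$, of the form $V_j^r=v_j^r+\theta_j^re_r$. The $v_j^r$ lie in the space of Lemma 5, and*
$$v_j^r=w_j\ \ (j\le3),\qquad v^r_{q_r-1}=0,\qquad\langle w_1,v_j^r\rangle\ge0,\qquad1=\theta_0^r<\dots<\theta^r_{q_r-1}.$$
*Whenever $l\not\equiv j+2$, they satisfy*
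$$\langle V_{j+1}^r-V_j^r,V_l^r\rangle>0\quad(j\le q_r-2),\qquad\langle V_{j+1}^r-V_j^r,V_l^{r'}\rangle\ge0\quad(r<r').\tag{6}$$

**Proof:** By Lemma 5(b), $\min Z_j\to\infty$. Choose $J_r\equiv0$ with $\min Z_{J_1}>3$ and $\min Z_{J_{r+1}}>\max Z_{J_r}$. Fix $r$ and omit it from the notation. Put
$$\xi_0=-\sum_{l\equiv2}\langle w_J,w_l\rangle w_l^*,\qquad\xi_2=-\sum_{l\equiv1}\langle w_J,w_l\rangle w_l^*,\qquad\xi_1=-w_J-\xi_0-\xi_2.$$
The sums are finite. For $c=0,1,2$ we have
$$\langle\xi_c,w_l\rangle=0\quad(l\not\equiv c+2),\qquad\langle\xi_c,w_J\rangle\ge-\|w_J\|^2.\tag{7}$$

For a large integer $m$, let $q=J+3m+3$. Set $v_j=w_j$ for $j\le J$, and $v_{j+1}=v_j+\xi_{j\bmod3}/m$ for $J\le j<J+3m$. This gives $v_{J+3m}=0$, and we set the remaining $v_j$ equal to $0$. The *returning* vertices, those with $j>J$, are within $O(1/m)$ of the segment $[0,w_J]$. Here the implied constant may depend on $J$.

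Consider the defects
$$\sigma_j=\max\Big\{0,\ \max_{l\not\equiv j+2}\big(-\langle v_{j+1}-v_j,v_l\rangle\big)\Big\}.$$
For $j<J$, Lemma 5(a), including the case $l=J$, gives $\sigma_j=O(1/m)$. For $J\le j<J+3m$, (7) gives $\sigma_j\le\|w_J\|^2/m+O(1/m^2)$. The other defects vanish. So we can fix $m$ with
$$\sum_j\sigma_j\le3\|w_J\|^2+1,\qquad\max_j\|v_j\|\le\sup_l\|w_l\|+1.$$
Let $\theta_0=1$ and $\theta_{j+1}=\theta_j+\sigma_j+1/q$ for $j\le q-2$. The polygons are then uniformly bounded, and the first inner product in (6) is at least $1/q$.

The returning vertices $v_j^r$ lie in the span of $w_{J_r}$ and the $w_l^*$ with $l\in Z_{J_r}$. By the choice of the $J_r$, they are orthogonal to $w_1$ and to all earlier polygons. Together with Lemma 5(a),(b) and (7), this proves the remaining assertions. □

**Lemma 7** *There are a separable Hilbert space $H$, a vector $u\in H$, constants $\varrho\ge1$ and $c_0>0$, and closed curves $y_r(t)$, $r\ge1$, on the sphere $\|y\|=\varrho$, with integer periods $P_r$, such that the following hold.*

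*(a) Starting at $t=0$, the curve $y_r$ consists of $q_r\equiv0$ arcs labelled $1,2,3,1,2,3,\dots$, each traversed in integer time. We have $\langle u,y_r\rangle\ge0$ everywhere. Moreover $\langle u,y_r\rangle\ge c_0$ at the end of the third arc and on a time interval of length $P_r/4$.*

*(b) Let $\nu_r$ be reciprocals of positive integers with $\nu_{r+1}\le\nu_r^2/(18\varrho^2)$ and $P_r\nu_r\to0$. Then there are nonexpansive $T_1,T_2,T_3:H\to H$ fixing $0$, such that $\langle u,f\rangle\le0$ for every common fixed point $f$. The mappings $U_i=(I+T_i)/2$ satisfy*
$$\|U_iy_r(t)-y_r(t+\nu_r)\|\le C\nu_r^2\tag{8}$$
*whenever the times $[t,t+\nu_r]$ belong to an arc labelled $i$, and*
$$\|U_iy_r(0)-y_r(0)\|\le C\nu_r,\qquad i=1,2,3.\tag{9}$$

**Proof:** *The arcs.* Choose $\varrho$ with $\varrho^2\ge1+\sup\|V_j^r\|^2$. Adjoin new orthonormal vectors $f_j^r$, one for each vertex, and set
$$X_j^r=V_j^r+b_j^rf_j^r,\qquad b_j^r=(\varrho^2-\|V_j^r\|^2)^{1/2}\ge1.$$
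Omit $r$. Let $\mathbf d$ and $\mathbf n$ be the unit vectors in the directions of $X_{j+1}-X_j$ and $f_j/b_j+f_{j+1}/b_{j+1}$. Then $\langle X_j,\mathbf n\rangle=\langle X_{j+1},\mathbf n\rangle>0$, so $\mathbf d\perp\mathbf n$.

The plane $X_j+\operatorname{span}\{\mathbf d,\mathbf n\}$ meets the sphere in a circle, whose center $o$ is orthogonal to $\mathbf d$ and $\mathbf n$. Join $X_j$ to $X_{j+1}$ by the shorter arc
$$o+\rho(\sin\phi\,\mathbf d+\cos\phi\,\mathbf n),\qquad|\phi|\le\phi_0<\pi/2,\quad\rho\le\varrho.$$
Give it the label $1+(j\bmod3)$ and traverse it at constant speed. For points $y,z$ of this arc, with velocities $\dot y,\dot z$, we have $\langle\dot y,y\rangle=0$ and $\langle\dot y,z\rangle+\langle\dot z,y\rangle=0$.

Call the convex hull of the arc and $o$ its *sector*. Every point of the sector is a point of the chord plus a multiple of $\mathbf n$, and this multiple is nonnegative on the arc. Let $y$ lie on arc $j$, and let $z$ lie in the sector of an arc having no vertex in common with it. Then
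$$\langle\dot y,z\rangle=\chi(y)\langle V_{j+1}-V_j,\bar z\rangle,\tag{10}$$
where $\chi$ is positive and continuous on the closed arc, and $\bar z$ lies on the polygon edge corresponding to the second arc. If $z$ is on that arc, then also $\|y-z\|\ge1$, because the $f$-components of $y$ and $z$ are orthogonal and have norms at least $1/\sqrt2$.

*The durations.* Give duration $1$ to every arc of $y_r$ except the first and the last. Dist arcs with equal labels have no common vertex. We claim that, if the last arc has a sufficiently large integer duration, then
$$\langle\dot y,z\rangle+\langle\dot z,y\rangle\ge0\tag{11}$$
for all equally labelled points of $y_r$.

On a single arc there is equality. For two distinct arcs other than the last, both terms are positive by (6) and (10), whatever the durations. If only $z$ is on the last arc, the first term has a positive minimum, while the second tends uniformly to zero as the duration grows. This proves the claim.

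The first arc has label $1$ and the last has label $3$. We may therefore give the first arc the total duration of all the others. Then (a) holds with $u=w_1$ and $c_0=\min\{\|w_1\|^2/2,\langle w_1,w_3\rangle\}$, the required time interval being the second half of the first arc. On every arc, $\|\dot y_r\|\le\pi\varrho$ and $\|\ddot y_r\|\le\pi^2\varrho$.

The point $X_0$ already carries labels $1$ and $3$. We also give it label $2$, with velocity zero. This preserves (11), since $\langle V_{j+1}-V_j,V_0\rangle=\theta_{j+1}-\theta_j>0$ for $j\equiv1$.

*The mappings.* Let $A_i$ consist of $(0,0)$ and all pairs
$$(y,a),\qquad a=\nu_r^2y-\nu_r\dot y,$$
where $y$ is a point of some $y_r$ with label $i$. We show that $\langle a-a',y-z\rangle\ge0$ for all $(y,a),(z,a')\in A_i$.

This is clear if one pair is $(0,0)$. On a single curve it follows from (11). Suppose that $y$ is on $y_r$ and $z$ is on $y_{r'}$, with $r<r'$. Then $\langle\dot y,z\rangle\ge0$ by (6) and (10), and this product is zero if either point is one of the added points. Hence
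$$\langle a,y-z\rangle=\tfrac12\nu_r^2\|y-z\|^2+\nu_r\langle\dot y,z\rangle\ge\tfrac12\nu_r^2\ge9\varrho^2\nu_{r'}\ge|\langle a',y-z\rangle|.$$

It follows that $y+a\mapsto y-a$, for $(y,a)\in A_i$, is well defined and nonexpansive. Extend it to $T_i$ by Lemma 3. Then $U_i(y+a)=y$, so $\|U_ix-y\|\le\|x-y-a\|$ for every $x$. Taylor's formula at $y=y_r(t+\nu_r)$ gives (8), and $x=y=X_0$ gives (9).

Finally, a common fixed point $f$ satisfies $\langle a,y-f\rangle\ge0$ on every $A_i$. Thus $\langle\dot y_r,f\rangle\ge-\nu_r\varrho(\varrho+\|f\|)$. Integrating from $X_1^r$ around to $X_0^r$, we get
$$\langle X_0^r-X_1^r,f\rangle\ge-P_r\nu_r\varrho(\varrho+\|f\|).$$
Since $X_0^r-X_1^r\rightharpoonup-u$, we conclude that $\langle u,f\rangle\le0$. □

## 3 Iterative Algorithms

The *label* of a factor $(1-\beta)I+\beta T_i$ is $i$. Suppose that the iterations of (3) are divided into consecutive finite intervals, called *rounds*, each containing a factor of every label. The *word* of a round lists its labels in order of application. Let $\Lambda_m$ be the sum of the $\lambda_n$ over round $m$, and let $K_m$ be the greatest word length among the rounds up to $m$.

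A word is *tame* if it has at most two distinct labels, or if each of its labels occurs in every block of $N$ consecutive places. A tame word can be arbitrarily long, and its consecutive subwords are tame.

**Theorem 8** *Assume that $\Lambda_m\to0$ and $\sum\Lambda_m=\infty$. Then the sequence (3) converges strongly to $x^*$ for every $x_0$ in each of the following cases.*

*(a) $\Lambda_mK_m\to0$.*

*(b) $N\le2$.*

*(c) $(\Lambda_m)$ is diffuse, and for some $M$ the word of every round is a concatenation of at most $M$ tame words.*

*(d) $(\Lambda_m)$ is diffuse, and $\sup_m\Lambda_mK_m<\infty$.*

Theorem 1 follows from (a) by taking each iteration as a round.

**Proof:** *Step 1: Reduction.* After a translation, $x^*=0$. Put $u=\gamma g(0)-\mu F(0)$ and $\sigma=\tau-\gamma L$. By (1), $\langle u,f\rangle\le0$ on $\Omega$. Lemmas 2 and 3 give
$$\|x_{n+1}-\lambda_nu\|\le(1-\sigma\lambda_n)\|x_n\|.$$
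Hence $\|x_n\|\le B:=\max\{\|x_0\|,\|u\|/\sigma\}$, and
$$\|x_{n+1}\|^2\le(1-\sigma\lambda_n)\|x_n\|^2+2\lambda_n\langle u,x_{n+1}\rangle.\tag{12}$$

By the *trajectory* we mean the list of all points visited, including those between the factors. It stays in the ball of radius $B$. Its steps are factor steps and descent steps $S_nx_n\mapsto x_{n+1}$. A descent step has length at most $C\lambda_n$.

Let $a_m$ be the maximum of $\max\{0,\langle u,y\rangle\}$ over the points $y$ of round $m$, endpoints included. It suffices to prove
$$d(\{m:a_m>\varepsilon\})=0\quad\text{for every }\varepsilon>0.\tag{13}$$
Indeed, group the late rounds into consecutive windows $W$ with $\Lambda(W)\ge1/2$. By (13), $\sum_{m\in W}\Lambda_ma_m\to0$. By (12), passage through a window changes $\|x\|^2$ to at most $e^{-\sigma/2}\|x\|^2+o(1)$, and the intermediate values are at most $\|x\|^2+o(1)$. Thus $x_n\to0$.

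*Step 2: The loss in a round.* Let $H_0$ be the closed span of the trajectory. Choose a sequence $f_0=0,f_1,\dots$ dense in $\{f\in\Omega\cap H_0:\|f\|\le B\}$, and put
$$\Phi(y)=\sum_{j\ge0}2^{-j}\|y-f_j\|^2.$$
No factor step increases any summand. A descent step changes $\Phi$ by at most $C\lambda_n$.

Let $e_m$ be the total decrease of $\Phi$ over the factor steps of round $m$. Telescoping gives $\sum_{m\in W}e_m\le C(1+\Lambda(W))$ for every interval $W$. Consequently the sets
$$\mathcal B(h,R)=\Big\{m\ge h:\sum_{|j|\le h}e_{m+j}>R\Lambda_m\Big\}\quad\text{satisfy}\quad d(\mathcal B(h,R))\le\frac{C(2h+1)}R.\tag{14}$$
By Lemma 3(a), the squared residuals $\|y-T_iy\|^2$ at the factor steps of round $m$ sum to at most $Ce_m$. By the Cauchy–Schwarz inequality, the length of the trajectory in that round is at most
$$C\sqrt{K_me_m}+C\Lambda_m.\tag{15}$$

*Step 3: Weak limits.* Consider a sequence of stretches of the trajectory, each consisting of the same number of consecutive rounds. Assume that their indices tend to infinity and that their total losses $\sum e_m$ tend to zero. Fix a free ultrafilter on the index set of this sequence.

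A *position* $p$ is a choice of one place in each stretch. Let $w(p)$ be the weak limit of the chosen points along the ultrafilter. Order relations and finite combinatorial data are understood to hold on a set of the ultrafilter. For $p\le q$, let $\ell(p,q)\in[0,\infty]$ be the limit of the lengths between $p$ and $q$. Then $\|w(q)-w(p)\|\le\ell(p,q)$. We need three facts.

**(F1)** If boundedly many factors separate $p$ from a factor of the stretch labelled $i$, then $w(p)\in\Omega_i$.

Indeed, all residuals in the stretch tend uniformly to zero, as does the total length of the descent steps. Bounded sets of $H_0$ are weakly metrizable, so Lemma 3(b) applies along a subsequence.

**(F2)** If $w(p),w(q)\in\Omega$, then $w(p)=w(q)$.

For each $j$, the oscillation of $\|y-f_j\|^2$ on the stretch tends to zero. Subtracting the case $j=0$ shows that $w(p)-w(q)\perp f_j$. Both limits belong to the closure of $\{f_j\}$, so they coincide.

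**(F3)** Suppose that $p\le q$ and that $\operatorname{dist}(w(p),\Omega_i)\le\delta$ for every label $i$ used between $p$ and $q$. Then
$$\|w(q)-w(p)\|^2\le\|w(q)\|^2-\|w(p)\|^2+2\delta\ell(p,q),\tag{16}$$
where the last term is zero if $\delta=0$.

To see this, note that a factor step $y\mapsto y'$ labelled $i$ does not increase the distance to the projection of $w(p)$ onto $\Omega_i$. Therefore
$$2\langle y'-y,w(p)\rangle\ge\|y'\|^2-\|y\|^2-2\delta\|y'-y\|.$$
On summation, the losses and the descent steps vanish in the limit. We obtain $\langle w(q)-w(p),w(p)\rangle\ge-\delta\ell(p,q)$, which is (16).

*Step 4: Cases (a) and (b).* We show that $a_m\to0$ outside $\mathcal B(1,R)$ for each $R$. Then (13) follows from (14). Take any sequence of rounds outside this set, with indices tending to infinity. Form stretches by adding their two neighbors. It suffices to show that $w(p)\in\Omega$ for every position $p$ in the middle round.

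In case (a), the length of that round tends to zero by (15). It contains every label, so (F1) gives the assertion. For $N=1$, (F1) applies directly.

For $N=2$, call a place a *switch* if it lies between consecutive factors with different labels. Every round contains one. Let $p'\le p\le p''$ be the nearest switches. By (F1) and (F2), $w(p')=w(p'')\in\Omega$. At most one label is used between $p'$ and $p''$. So (16) holds with $\delta=0$ on both $[p',p]$ and $[p,p'']$. Adding the two inequalities gives $w(p)=w(p')$.

*Step 5: Growth across one round.* Let $p^-,p^+$ be the ends of one round in stretches as in Step 3. Assume either that its word consists of at most $M$ tame words, or that $\ell(p^-,p^+)\le M$. Put $\Delta=\|w(p^+)\|^2-\|w(p^-)\|^2$. We claim that
$$\Delta\ge0,\qquad\|w(p)-w(p^-)\|\le\omega_M(\Delta)\quad(p^-\le p\le p^+),\tag{17}$$
where $\omega_M$ depends only on $M$ and $N$, and $\omega_M(\Delta)\to0$ as $\Delta\to0$.

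Under the first assumption, cut the round at $p$ and at the ends of the tame words. Cut each two-label piece once more, just before the last factor of its initial constant run. This leaves at most $2M+2$ pieces, and in each piece all its labels appear among its first $N$ factors. By (F1), inequality (16) holds on every piece with $\delta=0$. Summing proves (17) with $\omega_M(\Delta)=\sqrt{(2M+2)\Delta}$.

Under the second assumption, divide any subinterval $[p,q]$ into $n$ pieces of equal limiting length. This is possible because the individual steps tend to zero. By (F1), inequality (16) holds on each piece with $\delta=M/n$. Thus $\|w(q)\|^2\ge\|w(p)\|^2-2M^2/n$ for all $n$, and $\|w(\cdot)\|$ is nondecreasing.

Now let $p_1\le\dots\le p_N$ be the positions just before the first occurrences of the $N$ labels in the round, and let $p_{N+1}=p^+$. Put $\delta_j=\sup_{p^-\le p\le p_j}\|w(p)-w(p^-)\|$. By (F1) and (16),
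$$\delta_1=0,\qquad\delta_{j+1}^2\le\Delta+2M\delta_j.$$
This proves (17) in the second case as well.

By (17) and (F1), $w(p)$ is within $2\omega_M(\Delta)$ of every $\Omega_i$. A bounded sequence whose distances to all the $\Omega_i$ tend to zero has its weak cluster points in $\Omega$. Hence, for every $\varepsilon>0$, there is $\Delta_0=\Delta_0(\varepsilon,M)>0$, independent of the stretches, such that
$$\langle u,w(p)\rangle\ge\varepsilon\text{ for some }p\in[p^-,p^+]\quad\Longrightarrow\quad\Delta\ge\Delta_0.\tag{18}$$

*Step 6: Cases (c) and (d).* Fix $\varepsilon$ and $R$, and let
$$E=\{m\notin\mathcal B(0,R):a_m>\varepsilon\}.$$
All rounds in $E$ satisfy the assumption of Step 5 with a common $M$. In case (d) this follows from (15). Choose an integer $Q>B^2/\Delta_0(\varepsilon,M)$, and put
$$E_h=\{m\in E:|E\cap[m-h,m]|>Q\}.$$

We claim that $E_h\setminus\mathcal B(h,R')$ is finite for all $h$ and $R'$. Otherwise, form the stretches of rounds $m-h,\dots,m$ for $m$ in this set. Step 5 applies to each of these rounds with some finite constant. In case (d) this is because $K_{m-j}e_{m-j}\le R'K_m\Lambda_m$. So $\|w\|^2$ does not decrease across any of the rounds. By (18), it increases by at least $\Delta_0$ across more than $Q$ of them. This contradicts $\|w\|\le B$.

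Letting $R'\to\infty$ in (14) gives $d(E_h)=0$. If $m_1<m_2<\cdots$ enumerate $E\setminus E_h$, then $m_{j+Q}-m_j>h$. Hence $E\setminus E_h$ is a union of $Q$ sets that are $h$-separated. Since $Q$ does not depend on $h$, diffuseness gives $d(E)=0$. Letting $R\to\infty$ proves (13). □

For the converses, we take $H,u,T_1,T_2,T_3$ from Lemma 7, with a sequence $(\nu_r)$ to be chosen. Put $T_i=I$ for $i>3$, $Fx=x-u$, $\mu=1$ and $g=0$. Then $x^*=0$, and (3) becomes
$$x_{n+1}=\lambda_nu+(1-\lambda_n)S_nx_n.$$
All factors will have $\beta=1/2$. From now on, windows refer to $(\lambda_n)$.

**Lemma 9** *In this setting, assume (i) and (ii). Let $W_r=[a_r,b_r)$ be windows with $b_r<a_{r+1}$. Suppose that points $z_n$, $a_r\le n\le b_r$, on the curve $y_r$ satisfy*
$$\sum_{n\in W_r}\|S_nz_n-z_{n+1}\|\to0,\qquad\liminf_{r\to\infty}\sum_{n\in W_r}\lambda_n\langle u,z_{n+1}\rangle>0.\tag{19}$$
*Then $x_n\not\to0$, whatever $x_0$ is.*

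**Proof:** Suppose that $x_n\to0$. Then $S_nx_n\to0$. For $n\in W_r$, we get
$$\begin{aligned}\|x_{n+1}-z_{n+1}\|^2&=\|S_nx_n-z_{n+1}\|^2-2\lambda_n\langle u,z_{n+1}\rangle+o(\lambda_n)\\&\le\|x_n-z_n\|^2+C\|S_nz_n-z_{n+1}\|-2\lambda_n\langle u,z_{n+1}\rangle+o(\lambda_n).\end{aligned}$$
Sum over $W_r$. The squared distances at both ends tend to $\varrho^2$, which contradicts (19). □

**Theorem 10** *Let $(\lambda_n)\subset(0,1)$ satisfy (i) and (ii). Consider the assertion that (4) converges strongly to $x^*$ for all data, all initial points, all relaxations satisfying (iii), and all integers $k_n^i\ge1$. It is true if $N\le2$. If $N\ge3$, it is true if and only if $(\lambda_n)$ is diffuse.*

**Proof:** Each iteration is a round whose word consists of $N$ tame words. So sufficiency follows from Theorem 8(b),(c).

Let $N\ge3$, and suppose that $(\lambda_n)$ is not diffuse. Then there are $\varepsilon>0$, successive nonadjacent windows $W_r$, and $q_r$-separated sets $E_r\subset W_r$ with $\sum_{n\in E_r}\lambda_n\ge\varepsilon$. Choose $(\nu_r)$ as in Lemma 7(b) with $|W_r|P_r\nu_r\to0$.

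Start the comparison points of $W_r$ at $y_r(0)$. At each $n\in E_r$, begin one circuit of $y_r$, traversing three arcs per iteration. For an arc of duration $t$ and label $i$, use the exponent $t/\nu_r$ for $U_i$. A circuit takes $q_r/3$ iterations, so it ends before the next begins. The last circuit may be cut off at the end of $W_r$. In all remaining iterations use exponents $1$, and inside $W_r$ let the comparison point stay at $y_r(0)$.

By (8), (9) and nonexpansiveness, the first sum in (19) is at most $C|W_r|P_r\nu_r$. By Lemma 7(a), the second is at least $c_0\varepsilon$. Lemma 9 completes the proof. □

We return to algorithm (2). Given a nondecreasing sequence $(D_n)$ of positive integers, replace (iii) by the following condition.

**(iii′)** All $\beta_n^i$ belong to $\{0\}\cup[\beta_*,\beta^*]$ for some $[\beta_*,\beta^*]\subset(0,1)$. For every $i$ and $n$, there is $k\in[n,n+D_n)$ with $\beta_k^i\ne0$.

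Condition (iii) is the case $D_n=1$.

**Theorem 11** *Let $\lambda_n=c(n+1)^{-\alpha}$, where $0<c<1$ and $0<\alpha\le1$. Algorithm (2) converges strongly to $x^*$ for all data, all initial points and all relaxations satisfying (iii′) if and only if*
$$\lambda_nD_n\to0\quad\text{when }N\le2,\qquad\sup_n\lambda_nD_n^2<\infty\quad\text{when }N\ge3.$$

**Proof:** Let $N\le2$. The rounds with endpoints $n_0=0$ and $n_{m+1}=n_m+D_{n_m}$ have $\Lambda_m\le\lambda_{n_m}D_{n_m}$. So Theorem 8(b) proves sufficiency.

Conversely, suppose that $\lambda_aD_a\ge\varepsilon$ for infinitely many $a$. Take $H=\mathbb R$, $T_1=0$, $T_2=I$ (if $N=2$), $Fx=x-1$, $\mu=1$ and $g=0$. Then $x^*=0$. Switch $T_1$ off on a sequence of nonadjacent intervals $[a,a+D_a-1)$ with such $a$. This is consistent with (iii′).

The sums of the step sizes over these intervals are eventually bounded away from zero, because $\lambda_n\ge\lambda_a/2$ on $[a,2a]$ and $(a+1)\lambda_a\ge c$. Across each late interval, $|1-x_n|$ therefore shrinks by at least a fixed factor. This rules out $x_n\to0$.

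Now let $N\ge3$. If $D_n\le A\lambda_n^{-1/2}$, use the rounds with $n_{m+1}=n_m+\lceil A\lambda_{n_m}^{-1/2}\rceil$. Then
$$\frac{n_{m+1}}{n_m}\to1,\qquad\Lambda_m\sim A\lambda_{n_m}^{1/2},\qquad K_m\le N\lceil A\lambda_{n_m}^{-1/2}\rceil.$$
Thus $\Lambda_{m+1}/\Lambda_m\to1$ and $\Lambda_mK_m$ is bounded. Lemma 4 and Theorem 8(d) give convergence.

Suppose finally that $\lambda_nD_n^2$ is unbounded. Successively choose indices $a=a_r$ with $\lambda_aD_a^2\ge(2rP_r)^2$, and put
$$\nu_r=1/\lceil r\lambda_a^{-1/2}\rceil.$$
Then $P_r/\nu_r\le D_a$. Let $W_r$ be the maximal window starting at $a$. For power steps, $W_r\subset[a,Ca]$. Hence
$$\lambda_n\ge\lambda_a/C\quad(n\in W_r),\qquad1/(2\lambda_a)\le|W_r|\le C/\lambda_a.$$
By taking each $a_r$ large enough, we ensure that the windows are nonadjacent, that Lemma 7(b) applies, and that $P_r/\nu_r=o(|W_r|)$.

Set $z_n=y_r((n-a_r)\nu_r)$. At iteration $n\in W_r$, use only that one of $T_1,T_2,T_3$ which labels the arc from $z_n$ to $z_{n+1}$. Use all mappings outside the windows, and always use those with $i>3$. An interval $[n,n+D_n)$ either contains an index outside the windows or contains a full period. So (iii′) holds.

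By (8), the first sum in (19) is at most $C\nu_r^2|W_r|\le C/r^2$. For large $r$, Lemma 7(a) gives $\langle u,z_{n+1}\rangle\ge c_0$ for at least a fifth of the indices in $W_r$. The second sum in (19) is therefore bounded away from zero, and Lemma 9 applies. □

For example, with $\lambda_n=c/(n+1)$, two mappings may wait $o(n)$ iterations between uses. For three or more mappings, the exact allowance is $O(\sqrt n)$.

The bound $M$ in Theorem 8(c) cannot be allowed to tend to infinity, however slowly.

**Theorem 12** *Let $N\ge3$, let $(\lambda_n)\subset(0,1)$ satisfy (i) and (ii), and let $1\le M_n\to\infty$. There are data and products $S_n$ for which (3) does not converge strongly to $x^*$, although the word of each $S_n$ contains every label and consists of at most $M_n$ tame words.*

**Proof:** Choose successive nonadjacent windows $W_r$ with $\sum_{n\in W_r}\lambda_n\ge1/2$ on which $M_n>q_r$. Take $(\nu_r)$ as in Lemma 7(b) with $|W_r|P_r\nu_r\to0$.

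On $W_r$, let every $z_n$ be the end of the third arc of $y_r$. Let $S_n$ make one full circuit from that point, using $q_r$ powers as in the proof of Theorem 10, and then apply the labels $4,\dots,N$ once. Elsewhere use the tame word $1,\dots,N$. By (8) and Lemma 7(a), condition (19) holds, and Lemma 9 applies. □

## 4 Extensions

The convergence theorem holds for a wider class of mappings. A mapping $S$ with a fixed point is called *$\theta$-demicontractive*, where $0\le\theta<1$, if
$$\|Sx-f\|^2\le\|x-f\|^2+\theta\|x-Sx\|^2,\qquad x\in H,\ f\in Fix(S).$$
The strict pseudo-contractions of [4, Section 4] have this property, and they also satisfy the demiclosedness assumption below.

**Theorem 13** *Let $\hat S_i:H\to H$ be $\theta_i$-demicontractive mappings with a common fixed point. Suppose that $y_k\rightharpoonup y$ and $y_k-\hat S_iy_k\to0$ imply $\hat S_iy=y$. Then Theorem 8 holds with $T_i=\theta_iI+(1-\theta_i)\hat S_i$ and $\Omega=\bigcap_iFix(\hat S_i)$.*

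**Proof:** We have $Fix(T_i)=Fix(\hat S_i)$. Expanding the square gives $\|T_ix-f\|\le\|x-f\|$ for $f\in Fix(T_i)$. So these sets are closed and convex, and each $T_i$ satisfies parts (a) and (b) of Lemma 3. The proof of Theorem 8 uses no other property of the $T_i$. □

The construction of Section 2 also applies to products of metric projections.

**Theorem 14** *A separable real Hilbert space contains four closed convex cones $C_1,\dots,C_4$, the last a hyperplane, with the following property. For some $x_0$ and some sequence $(i_n)$ taking each of the four values infinitely often, the sequence $x_{n+1}=P_{C_{i_n}}x_n$ does not converge weakly.*

**Proof:** In Lemma 6, replace the last edge of polygon $r$ by the edge from $V^r_{q_r-1}=\theta^r_{q_r-1}e_r$ to $V_0^{r+1}=e_{r+1}$. This gives one infinite path with cyclic labels $1,2,3$. Each edge vector has nonnegative inner product with both endpoints of every later edge of the same label. For the old edges this follows from (6). For the new edges it holds because all later vertices have zero $e_r$-coordinate and nonnegative $e_{r+1}$-coordinate.

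Lift the edges to arcs as in Lemma 7. Subdivide the arcs into steps $z_n\to z_{n+1}$ of angles $\phi_n\le1$. Let $\mathbf t_n$ be the unit tangent at the end of step $n$, and put $\ell_n=-\langle\mathbf t_n,\cdot\rangle$. If the step lies on a circle with center $o$ and radius $\rho$, then $\ell_n(z_n)=\rho\sin\phi_n$. Subdivide so finely that
$$\ell_n(z_n)\ge2\varrho\phi_n^2,\qquad3\varrho\sum_n\phi_n^2<\|u\|/3.$$

The point
$$\hat z_n=z_n+\ell_n(z_n)\mathbf t_n=o+\cos\phi_n\,(z_{n+1}-o)$$
is within $\varrho\phi_n^2/2$ of $z_{n+1}$. The segment $[z_n,\hat z_n]$ lies in the triangle with vertices $o,z_n,z_{n+1}$. On this segment, $\ell_m\le0$ for every earlier step $m$ of the same label. For earlier arcs this follows from (10). On the same arc it holds because the arc has angle less than $\pi$.

Let $\varepsilon_0=1$ and $\varepsilon_{n+1}=\varepsilon_n\phi_n^2$. In $H\times\mathbb R$, put $C_4=H\times\{0\}$ and
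$$C_i=\{(y,s):s\ge\varepsilon_n\ell_n(y)\text{ for all steps }n\text{ labelled }i\},\qquad i=1,2,3.$$
Let step $n$ have label $i$, and let $y\in[z_n,\hat z_n]$ satisfy $\ell_n(y)\ge2\varrho\phi_n^2$. The projection of $(y,0)$ onto the $n$th half-space is $(y',\varepsilon_n\ell_n(y'))$, where
$$y'=y+\frac{\varepsilon_n^2}{1+\varepsilon_n^2}\ell_n(y)\mathbf t_n,\qquad\ell_n(y')=\frac{\ell_n(y)}{1+\varepsilon_n^2}\ge\varrho\phi_n^2.$$
This point satisfies the earlier constraints defining $C_i$, since $y'\in[z_n,\hat z_n]$. It satisfies the later ones because, for $m>n$,
$$\varepsilon_m\ell_m(y')\le\varepsilon_{n+1}\varrho\le\varepsilon_n\ell_n(y').$$
It is therefore $P_{C_i}(y,0)$.

Repeat this until $\ell_n<2\varrho\phi_n^2$. We obtain a positive power of $P_{C_4}P_{C_i}$ which sends $(z_n,0)$ to within $3\varrho\phi_n^2$ of $(z_{n+1},0)$. Apply these powers successively, starting at $(z_0,0)$. Every cone is used infinitely often. By nonexpansiveness, the result of the first $n$ powers is within $\|u\|/3$ of $(z_n,0)$.

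Finally, $\langle u,z_n\rangle$ equals $0$ at every vertex $X_0^r$ and equals $\|u\|^2$ at every vertex $X_1^r$. Hence $\langle(u,0),x_n\rangle$ has no limit. □

## References

[1] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, 2001, pp. 473–504.

[2] M. Tian, A general iterative algorithm for nonexpansive mappings in Hilbert spaces, *Nonlinear Anal.*, 73, (2010), pp. 689–694.

[3] H. Y. Zhou, P. Y. Wang, A simpler explicit iterative algorithm for a class of variational inequalities in Hilbert spaces, *J. Optim. Theory Appl.*, 161, (2014), pp. 716–727.

[4] C. Yang, S. He, *Convergence of explicit iterative algorithms for solving a class of variational inequalities*.

[5] A. Cegielski, R. Zalas, Methods for variational inequality problem over the intersection of fixed point sets of quasi-nonexpansive operators, *Numer. Funct. Anal. Optim.*, 34, (2013), pp. 255–283.

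[6] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.*, 2014:17.

[7] A. Cegielski, Application of quasi-nonexpansive operators to an iterative method for variational inequality, *SIAM J. Optim.*, 25, (2015), pp. 2165–2181.

[8] A. Gibali, S. Reich, R. Zalas, Outer approximation methods for solving variational inequalities in Hilbert space, *Optimization*, 66, (2017), pp. 417–437.

[9] I. Amemiya, T. Ando, Convergence of random products of contractions in Hilbert space, *Acta Sci. Math. (Szeged)*, 26, (1965), pp. 239–244.

[10] J. M. Dye, S. Reich, Unrestricted iterations of nonexpansive mappings in Hilbert space, *Nonlinear Anal.*, 18, (1992), pp. 199–207.

[11] P. A. Borodin, E. Kopecká, Weak limits of consecutive projections and of greedy steps, *Proc. Steklov Inst. Math.*, 319, (2022), pp. 56–63.

[12] P. Tseng, On the convergence of the products of firmly nonexpansive mappings, *SIAM J. Optim.*, 2, (1992), pp. 425–434.

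[13] A. Genel, J. Lindenstrauss, An example concerning fixed points, *Israel J. Math.*, 22, (1975), pp. 81–86.

[14] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, 57, (2004), pp. 35–61.

[15] E. Kopecká, V. Müller, A product of three projections, *Studia Math.*, 223, (2014), pp. 175–186.

[16] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
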